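# Data-Driven Risk-Averse Multistage Stochastic Programming: When Is the Sample Complexity Polynomial in the Horizon?

Claude

*Autonomous unpublished manuscript*

**Abstract** Risk-neutral multistage stochastic linear programs with Markovian parameters can be solved from a number of historical trajectories that is polynomial in the number of stages $T$. We determine when this survives nested risk aversion. We consider law-invariant convex risk measures whose dual densities are bounded in $L^2$, total costs in $[0,1]$, and light-tailed Markov data of fixed dimension. The transition kernels are Lipschitz in total variation, with a constant that may grow polynomially in $T$. At fixed accuracy, the logarithm of the minimax sample size equals an explicit one-stage index of the risk measure, up to constant factors and an additive $O(\log T)$. A kernel regression scenario tree, solved exactly, attains the upper bound. For a coherent risk measure the sample size is $\exp(KT+O(\sqrt T))$, where $K$ is the largest relative entropy in the risk envelope. The expectation is therefore the only coherent measure in the class with polynomial complexity, and every other one needs nearly exponentially many trajectories already on four-state chains. Polynomial complexity returns for smooth penalized risk measures. It also returns for coherent measures on hypercontractive data of bounded correlation time.

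**Keywords** multistage stochastic linear program · nested risk measure · sample complexity · Nadaraya-Watson estimator · Markov dependence

## 1 Introduction

Multistage stochastic linear programming (MSLP) is often used with a risk-averse objective. The standard time-consistent model replaces each conditional expectation in the dynamic programming equations by a conditional risk measure [15]. Nested mixtures of the mean and the conditional value-at-risk (CVaR) are common in hydrothermal scheduling [14,17]. Stagewise distributionally robust models with divergence balls have the same form.

The classical sample size estimates for conditional sampling grow exponentially in $T$ [16]. Park, Jia and Hanasusanto [13] showed that this can be avoided under Markov dependence. They recombine $N$ historical trajectories with Nadaraya-Watson (NW) weights and obtain a suboptimality bound polynomial in $T$. Park and Hanasusanto [12] obtain a polynomial bound from two long trajectories. The framework of [13] is proposed for both risk-neutral and risk-averse problems, but both guarantees are risk-neutral. Both also involve a lower bound on the density of the data.

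The closest risk-averse results concern finite Markov decision processes. Du et al. [5] show that a factor exponential in the horizon is unavoidable for nested CVaR. Fei et al. [6] show that the entropic risk costs a factor exponential in the risk parameter times the total reward. The upper bounds in [8,19] cover wider families of nested measures and contain a factor exponential in the horizon. In offline robust learning, the mismatch between the worst-case law and the data enters through an assumed coverage coefficient [18]. Discounted problems and static risk measures are studied in [9] and [3], respectively. To our knowledge, no earlier result identifies which nested risk measures have polynomial sample complexity, or gives the exponential rate for a general coherent measure.

We answer both questions with one quantity. Write the risk measure as $\rho(X)=\max_Z\{\mathbb E[ZX]-\alpha(Z)\}$, where $Z$ ranges over probability densities and $\alpha$ is a penalty. Define

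$$\Gamma_T=\sup_Z\frac{\mathbb E[Z\log Z]}{\alpha(Z)+1/T}. \tag{1.1}$$

Roughly, $\Gamma_T$ is the relative entropy that an adversary can accumulate over $T$ stages while paying a total penalty of one.

Under the assumptions of Section 2.1, our contributions are the following.

1. At fixed accuracy, the minimax number of trajectories $N^\star$ satisfies
$$c\,\Gamma_T-C\log T\le\log N^\star\le C(\Gamma_T+\log T).$$
Hence $N^\star$ is polynomial if and only if $\Gamma_T=O(\log T)$. The upper bound concerns the whole policy and needs no density lower bound. The lower bound holds already for the first-stage decision, on chains with $T^2+1$ states.
2. For coherent measures we obtain the exact rate, $\log N^\star=KT+O(\sqrt T)$. Unless $\rho$ is the expectation, four states suffice to force $\log N^\star\ge T/(\log T)^{O(1)}$.
3. For optimized certainty equivalents with a Lipschitz marginal loss, the sample size is polynomial in both $T$ and the inverse accuracy. Here risk aversion is measured against the total cost.
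4. For coherent measures and hypercontractive data, such as Gaussian autoregressions, the exponential dependence on $T$ becomes an exponential dependence on the correlation time. This dependence is also necessary.

The main tool is a Lipschitz inequality for nested risk whose constant does not grow with $T$ (Theorem 1). It is a discrete relative of the reverse Hölder inequality for BMO martingales [7], which is used in the stability theory of quadratic backward stochastic differential equations [1]. Our results are statistical. We do not study the cost of solving the discretized problem, and we do not optimize polynomial factors.

**Notation and terminology.** Risk measures act on bounded random variables on $[0,1]$ with Lebesgue measure, and by law invariance on any bounded distribution. A *density* is a random variable $Z\ge0$ with $\mathbb E Z=1$, and $H(Z)=\mathbb E[Z\log Z]$ is its relative entropy. Jensen's inequality gives

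$$H(Z)\le\log\mathbb E Z^2\le\mathbb E(Z-1)^2. \tag{1.2}$$

We write $\|X\|_r$ for the $L^r$ norm, $|\xi|$ for the maximum norm of a vector, and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. All functions and sets are Borel.

## 2 Problem Statement

Let $T\ge3$. At stage $t$, the decision maker observes $\xi_t\in\Xi_t\subseteq\mathbb R^p$ and pays $c_t^\top x_t$ for a decision

$$x_t\in\mathcal X_t(x_{t-1},\xi_t)=\{x\in\mathbb R^d_+: A_tx+B_tx_{t-1}=b_t\}.$$

The parameters $(c_t,b_t,A_t,B_t)$ are known functions of $\xi_t$, and $x_0$ is given. For a bounded function $X$ of $\xi_{[t+1]}$, let $\rho_t(X)$ be the value of $\rho$ at the conditional law of $X$ given $\xi_{[t]}$. The nested risk is $\mathfrak R=\rho_1\circ\dots\circ\rho_{T-1}$. The *true problem* is

$$J^\star=\inf_\pi J(\pi),\qquad J(\pi)=\mathfrak R\Big(\sum_{t=1}^Tc_t^\top x_t\Big),$$

where $\pi=\{x_t(\xi_{[t]})\}$ ranges over feasible nonanticipative policies.

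### 2.1 Assumptions

**(A1) Risk Measure.** The risk measure $\rho$ is law invariant, monotone, convex and translation equivariant. There are a set $\mathcal Z\ni1$ of densities with $\|Z\|_2\le M$ and a penalty $\alpha:\mathcal Z\to[0,\infty)$ with $\alpha(1)=0$ such that

$$\rho(X)=\max_{Z\in\mathcal Z}\{\mathbb E[ZX]-\alpha(Z)\}\qquad\text{whenever }0\le X\le1. \tag{2.1}$$

The supremum in (1.1) is taken over $\mathcal Z$, and any such representation may be used. If $\rho$ is coherent, that is, also positively homogeneous, we take $\mathcal Z$ to be its risk envelope and $\alpha=0$. In that case

$$\Gamma_T=KT,\qquad K=\sup_{Z\in\mathcal Z}H(Z),$$

and $K=0$ only for the expectation.

**(A2) Unknown Markov Law.** The vector $\xi_1$ is deterministic, and $\xi_{[T]}$ is Markov with unknown kernels $P_t$. Only $N$ independent trajectories $\xi^i_{[T]}$ are observed. For some $\kappa\ge1$, all $\xi,\xi'\in\Xi_t$, all sets $S$ and all $r\ge2$,

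$$|P_t(S\mid\xi)-P_t(S\mid\xi')|\le\kappa|\xi-\xi'|,\qquad\mathbb P(|\xi_t|>r)\le pe^{-r}.$$

Every finite chain whose states are $1/\kappa$-separated points of $[0,1]$ qualifies.

**(A3) Recourse and Boundedness.** There are compact sets $\mathbb X_t$ of diameter at most $D$, with $\mathbb X_0=\{x_0\}$, such that $\emptyset\ne\mathcal X_t(x,\xi)\subseteq\mathbb X_t$ on $\mathbb X_{t-1}\times\Xi_t$. Stage costs are nonnegative. Their sum along any feasible sequence, started from any stage and state, is at most one. For every choice of kernels, the cost-to-go functions are $L$-Lipschitz in the previous decision. We take $d,L,D\ge2$.

The Lipschitz condition follows from bounded parameters and uniformly bounded Hoffman constants as in [13, Lemma 1], because $\rho$ is nonexpansive in the supremum norm. Only $\log L$ enters our bounds.

If total costs lie in $[0,R]$, one applies the results to $X\mapsto\rho(RX)/R$. This rescaling leaves a coherent measure unchanged and otherwise divides the penalty by $R$.

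The *sample complexity* $N^\star$ at accuracy $\epsilon$ is the least $N$ with the following property. For every program satisfying (A3), some possibly randomized method returns a policy with $J(\pi)\le J^\star+\epsilon$, with probability at least $3/4$, under every law satisfying (A2).

### 2.2 Discretized Problem

We use the recombining tree of [13] with a box kernel and a separate group of trajectories for each transition. Choose disjoint groups $G_1,\dots,G_{T-1}$ of $n=\lfloor N/(T-1)\rfloor$ trajectories each. For a bandwidth $h>0$, put

$$I_t(\xi)=\{i\in G_t:|\xi^i_t-\xi|\le h\}.$$

The NW estimate of $P_t(\cdot\mid\xi)$ gives equal weight to the points $\xi^i_{t+1}$ with $i\in I_t(\xi)$. If $I_t(\xi)$ is empty, it uses all of $G_t$. Let $\hat\rho_t(\cdot\mid\xi)$ denote $\rho$ under this distribution. The *discretized problem* is

$$\hat Q_t(x_{t-1},\xi_t)=\min_{x\in\mathcal X_t(x_{t-1},\xi_t)}\ c_t^\top x+\hat\rho_t\big(\hat Q_{t+1}(x,\cdot)\mid\xi_t\big), \tag{2.2}$$

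with the last term omitted at $t=T$. Equation (2.2) is defined at every $\xi_t\in\Xi_t$. Any measurable choice of minimizers therefore gives a feasible policy $\hat\pi$ for the true problem.

### 2.3 Out-of-Sample Performance Guarantee

The estimates in (2.2) are poor at states that the data rarely visit. We therefore need to know how much a rare event can change $\mathfrak R$. We begin with moment bounds, proved in Appendix A.1. Throughout, $\Lambda_0=\log(eM^2T)$.

**Lemma 1 (Moments of a Density)** *Let $Z$ be a density with $\|Z\|_2\le M$.*

*(a) If $\gamma\ge\Lambda_0$, or if $Z\le M$ and $\gamma\ge\log(eM)$, then $\mathbb E Z^{1+1/\gamma}\le1+6H(Z)/\gamma+1/T$.*

*(b) If $\gamma\ge2$, then $\mathbb E Z^{1+1/\gamma}\le1+H(Z)/\gamma+2M^2/\gamma^2$.*

*(c) $\mathbb E[Z\log^2Z]\le\min\{4M^2,\ 4\Lambda_0H(Z)+\Lambda_0^2/T\}$.*

**Theorem 1 (Lipschitz Continuity of Nested Risk)** *Assume (A1), and let $X,Y$ be functions of $\xi_{[T]}$ with values in $[0,1]$.*

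*(i) Let $\gamma=\max\{12\Gamma_T,\Lambda_0\}$. If every $Z\in\mathcal Z$ satisfies $Z\le M$, one may instead take $\gamma=\max\{12\Gamma_T,\log(eM)\}$. Then*

$$|\mathfrak R(X)-\mathfrak R(Y)|\le41\,\|X-Y\|_{1+\gamma}.$$

*(ii) If $\rho$ is coherent, then for every $\gamma\ge2$,*

$$|\mathfrak R(X)-\mathfrak R(Y)|^{1+\gamma}\le e^{T(K+2M^2/\gamma)}\,\mathbb E|X-Y|^{1+\gamma}.$$

*Proof* A direct use of Hölder's inequality loses a factor at every stage. For (i), we insert a weight that lets the penalty pay for this loss. Define

$$\Psi(x,y)=\frac{(x-y)_+^{1+\gamma}}{(2-x)^\gamma},\qquad x,y\in[0,1].$$

We claim that any two random variables $X,Y$ with values in $[0,1]$ satisfy the one-stage inequality

$$\Psi(\rho(X),\rho(Y))\le e^{3\gamma/T}\,\mathbb E\,\Psi(X,Y). \tag{2.3}$$

Let $Z$ attain (2.1) for $X$. Put $u=1/\gamma$ and $\psi(z)=z^{1+u}-z-u(z-1)$. The function $\psi$ is convex with $\psi(1)=\psi'(1)=0$, so it is nonnegative. By Lemma 1(a), the definition of $\Gamma_T$, and $\gamma\ge12\Gamma_T$,

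$$2\,\mathbb E\psi(Z)\le12H(Z)/\gamma+2/T\le\alpha(Z)+3/T.$$

Since $1\in\mathcal Z$ has zero penalty, $\mathbb E[ZX]=\rho(X)+\alpha(Z)\ge\mathbb E X$. Hence $\mathbb E[(Z-1)(2-X)]\le0$, and

$$
\begin{aligned}
\mathbb E[Z^{1+u}(2-X)]&=\mathbb E[Z(2-X)]+u\,\mathbb E[(Z-1)(2-X)]+\mathbb E[\psi(Z)(2-X)]\\
&\le\big(2-\rho(X)-\alpha(Z)\big)+\big(\alpha(Z)+3/T\big)\\
&\le(2-\rho(X))\,e^{3/T}.
\end{aligned}\tag{2.4}
$$

The last step uses $2-\rho(X)\ge1$.

By (2.1), $\rho(X)-\rho(Y)\le\mathbb E[Z(X-Y)_+]$. Hölder's inequality with the conjugate exponents $1+\gamma$ and $1+u$ gives

$$(\rho(X)-\rho(Y))_+^{1+\gamma}\le\mathbb E\,\Psi(X,Y)\cdot\big(\mathbb E[Z^{1+u}(2-X)]\big)^\gamma.$$

Together with (2.4), this proves (2.3).

Now let $X,Y$ be as in the theorem. Set $X_T=X$ and $X_t=\rho_t(X_{t+1})$, and define $Y_t$ likewise. These variables take values in $[0,1]$. By law invariance, (2.3) applies to the conditional joint law of $(X_{t+1},Y_{t+1})$ given $\xi_{[t]}$. Iterating over $t$ yields

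$$2^{-\gamma}(\mathfrak R(X)-\mathfrak R(Y))_+^{1+\gamma}\le\Psi(X_1,Y_1)\le e^{3\gamma}\,\mathbb E|X-Y|^{1+\gamma}.$$

Part (i) follows by symmetry, because $2e^3<41$.

For (ii), Hölder's inequality without a weight and Lemma 1(b) give

$$(\rho(X)-\rho(Y))_+^{1+\gamma}\le\big(\mathbb E Z^{1+u}\big)^\gamma\,\mathbb E(X-Y)_+^{1+\gamma}\le e^{K+2M^2/\gamma}\,\mathbb E(X-Y)_+^{1+\gamma}.$$

The same iteration completes the proof. ∎

Fix $\epsilon\in(0,1)$. We call $\delta\in(0,1)$ *negligible* for a law if the following holds. Whenever sets $S_t$ satisfy $\sum_{t<T}\mathbb P(\xi_t\in S_t)\le\delta$, and two $[0,1]$-valued variables $X,Y$ agree outside $\bigcup_{t<T}\{\xi_t\in S_t\}$, we have $|\mathfrak R(X)-\mathfrak R(Y)|\le\epsilon/4$.

**Proposition 1 (Reduction to Rare Events)** *Assume (A1)–(A3). Let $\delta$ be negligible, let $\beta\in(0,1)$, and set $h=\epsilon^2/(192\kappa M^2T^2)$. Suppose that*

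$$N\ge\frac{C_p\,d\,\kappa^pT^2}{\beta\,\delta}\Big(\frac{MT}{\epsilon}\Big)^{2p+4}\log^{p+1}\Big(\frac{TLD}{\epsilon\beta\delta}\Big), \tag{2.5}$$

*where $C_p$ depends only on $p$. Then $J(\hat\pi)\le J^\star+\epsilon$ with probability at least $1-\beta$.*

The proof is in Appendix A.2. The bound is linear in $1/\delta$ up to logarithms, which we need for the exact exponent.

**Theorem 2 (Out-of-Sample Performance Guarantee)** *Under (A1)–(A3), Proposition 1 applies with*

$$1/\delta=(164/\epsilon)^{1+\gamma},$$

*where $\gamma$ is as in Theorem 1(i). If $\rho$ is coherent, it also applies with*

$$\log(1/\delta)=KT+\sqrt T\,\big(M^2+3\log(4/\epsilon)\big).$$

*Proof* If $X$ and $Y$ differ with probability at most $\delta$, then $\mathbb E|X-Y|^{1+\gamma}\le\delta$. The first value of $\delta$ is therefore negligible by Theorem 1(i). The second is negligible by Theorem 1(ii) with $\gamma=2\sqrt T$. ∎

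## 3 Sample Complexity

We now show that no method avoids the dependence on $\Gamma_T$. Throughout this section, (A1) holds and $\epsilon<1/8$.

### 3.1 Lower Bound on $N^\star$

One program suffices. At the first stage, a unit of capital is split as $x_1=(x,1-x)$ with $x\in[0,1]$. The later constraints are $x_t=x_{t-1}$. The only cost is paid at stage $T$ and equals

$$x\,\xi_T+(1-x)/4,\qquad\xi_T\in\{0,1\}. \tag{3.1}$$

This program satisfies (A3).

**Lemma 2 (Two Indistinguishable Laws)** *Let $U_1,\dots,U_{T-1}$ be independent and uniform on $[0,1]$ under $\mathbb P$. Let $s_{t+1}=F_t(s_t,U_t)$ be a chain satisfying (A2), with $s_T\in\{0,1\}$. Under $\mathbb Q$, let the $U_t$ be independent with densities $Z_t\in\mathcal Z$. If $\sum_t\alpha(Z_t)\le1/8$ and $\mathbb Q(s_T=1)\ge3/4$, then*

$$N^\star\ge\frac1{2\,\mathbb P(s_T=1)}.$$

*Proof* Under the first law, let $\xi_t=s_t$ for all $t$. The second law is the same except that $\xi_T=0$. Both satisfy (A2).

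Under the first law, backward induction with (2.1) gives

$$\mathfrak R(xs_T)\ge x\,\mathbb Q(s_T=1)-\sum_t\alpha(Z_t).$$

Thus $J(x)\ge1/8+x/2$, while $J(0)=1/4$. Every $x>1/2$ is therefore at least $1/8$-suboptimal. Under the second law, $J(x)=(1-x)/4$, so every $x\le1/2$ is at least $1/8$-suboptimal.

A successful method must return $x>1/2$ with probability at most $1/4$ under the first law and at least $3/4$ under the second. The two distributions of the data are within $N\,\mathbb P(s_T=1)$ in total variation. Hence $N\,\mathbb P(s_T=1)\ge1/2$. ∎

To apply Lemma 2, we let the chain carry out a hypothesis test of $\mathbb Q$ against $\mathbb P$. We use a rounded version of Page's cumulative sum statistic [11]. The coherent case then follows the argument of Stein's lemma.

**Theorem 3 (Minimax Lower Bound)** *Let $\kappa\ge T^2$.*

*(i) If $\Gamma_T\ge2080\,\Lambda_0$, then $\log N^\star\ge\Gamma_T/150$.*

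*(ii) If $\rho$ is coherent, then $\log N^\star\ge KT-CM\sqrt T$ for an absolute constant $C$.*

*Proof* Fix $Z\in\mathcal Z$, an integer $m\le T-2$ and a level $\ell>0$. Let $w(U)$ be $\log Z(U)$ rounded down to a multiple of $\ell/T^2$, with $w=-\infty$ where $Z=0$. Start from $V_1=0$. For $t\le m$, let

$$V_{t+1}=\begin{cases}\ell&\text{if }V_t=\ell,\\ \min\{\ell,(V_t+w(U_t))_+\}&\text{otherwise,}\end{cases}$$

and keep $V$ constant afterwards. Set $s_t=V_t/\ell$ for $t<T$. Set $s_T=1$ if $V_{T-1}=\ell$ and $s_T=0$ otherwise. The states are multiples of $T^{-2}$ in $[0,1]$, so (A2) holds. Take $Z_t=Z$ for $t\le m$ and $Z_t=1$ afterwards.

If $s_T=1$, then $\prod_tZ(U_t)\ge e^\ell$ over the steps between the last visit to $0$ and the first visit to $\ell$. The product over any fixed interval has $\mathbb P$-mean one, and there are at most $T^2$ intervals. Markov's inequality gives

$$\mathbb P(s_T=1)\le T^2e^{-\ell}. \tag{3.2}$$

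Conversely, let $\Sigma=\sum_{t\le m}\log Z(U_t)$. Rounding loses at most $\ell/T$ in total, and truncation at zero only raises $V$. Hence

$$\Sigma\ge\ell(1+1/T)\quad\Longrightarrow\quad s_T=1. \tag{3.3}$$

Under $\mathbb Q$, the sum $\Sigma$ has mean $mH(Z)$ and variance at most $m\,\mathbb E[Z\log^2Z]$.

(i) Choose $Z$ with $H:=H(Z)\ge a\Gamma_T/2$, where $a=\alpha(Z)+1/T$. By (1.2), $H\le\Lambda_0$, so $a\le1/16$. Take $m=\lfloor1/(8a)\rfloor\ge1/(16a)$. Then

$$m\le T/8,\qquad m\,\alpha(Z)\le1/8,\qquad mH\ge\Gamma_T/32\ge65\Lambda_0.$$

Lemma 1(c) and Chebyshev's inequality yield

$$\mathbb Q(\Sigma<mH/2)\le\frac{4(4\Lambda_0mH+\Lambda_0^2)}{(mH)^2}\le\frac{16}{65}+\frac4{65^2}<\frac14.$$

Take $\ell=mH/4\ge\Gamma_T/128$. By (3.2), (3.3) and Lemma 2,

$$\log N^\star\ge\Gamma_T/128-\log(2T^2)\ge\Gamma_T/128-2\Lambda_0\ge\Gamma_T/150.$$

(ii) Choose $Z$ with $H(Z)\ge K-1/T$, and take $m=T-2$. By Lemma 1(c) and Chebyshev's inequality, $\Sigma\ge mH(Z)-4M\sqrt T$ with $\mathbb Q$-probability at least $3/4$. Put

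$$\ell=\frac{mH(Z)-4M\sqrt T}{1+1/T}.$$

Since $K\le2\log M$, we have $\ell\ge KT-O(M\sqrt T)$. If $\ell>0$, then (3.2), (3.3) and Lemma 2 give the claim. If $\ell\le0$, the claim follows from $N^\star\ge1$, which is Lemma 2 with $s_T\equiv1$. ∎

### 3.2 Characterization

**Theorem 4 (Sample Complexity of Nested Risk)** *Fix $p,d,L,D,M$ and $\epsilon<1/8$, and let $T^2\le\kappa\le T^{k}$ for a fixed $k$. There are constants $c,C>0$, depending only on these parameters, such that every $\rho$ satisfying (A1) and every $T\ge3$ obey*

$$c\,\Gamma_T-C\log T\le\log N^\star\le C(\Gamma_T+\log T).$$

*In particular, $N^\star$ is polynomial in $T$ if and only if $\Gamma_T=O(\log T)$. This remains true when $\rho$ varies with $T$. If $\rho$ is coherent, then*

$$|\log N^\star-KT|\le C\sqrt T.$$

*Proof* The upper bounds follow by taking logarithms in (2.5), with $\beta=1/4$ and the values of $\delta$ in Theorem 2. The lower bounds follow from Theorem 3. When $\Gamma_T<2080\Lambda_0$, use $N^\star\ge1$ instead. ∎

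The chains in Theorem 3 have a growing number of states. For coherent measures, most of the difficulty remains without this growth.

**Theorem 5 (Four States Suffice)** *Let $\rho$ be coherent and different from the expectation, and let $\kappa\ge3$. There is a constant $C_\rho$ such that*

$$\log N^\star\ge T/(\log T)^{C_\rho}$$

*for all large $T$. This holds even if the laws are restricted to time-inhomogeneous chains with four states.*

The proof, in Appendix B, adapts the run tests that Cover [4] used for hypothesis testing with finite memory.

## 4 Schemes with Polynomial Complexity

Theorem 4 leaves two ways to recover a polynomial guarantee. One can change the risk measure, or one can restrict the memory of the data.

### 4.1 Ambiguity Sets and Penalties

Table 1 evaluates the index for standard models. There, $a\in(0,1)$ is the tail probability of CVaR, and $\mathrm{kl}$ is the relative entropy between two Bernoulli laws. The entries are verified in Appendix C.1.

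**Table 1** The index $\Gamma_T$ and the growth of $N^\star$ in the setting of Theorem 4, for fixed $\lambda>0$

| Risk measure | $\Gamma_T$ | Growth in $T$ |
|---|---|---|
| $\mathrm{CVaR}_a$ | $T\log(1/a)$ | exponential |
| $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_a$, $\lambda\le1$ | $T\,\mathrm{kl}(\lambda+(1-\lambda)a,\ a)$ | exponential |
| Ball $\mathbb E(Z-1)^2\le\lambda^2$ | $T\log(1+\lambda^2)$ | exponential |
| Penalty $\mathbb E\lvert Z-1\rvert^q$, $q>2$ | $\Theta(T^{1-2/q})$ | stretched exponential |
| Penalty $\mathbb E(Z-1)^2/(2\lambda)$ | at most $2\lambda$ | polynomial |
| Penalty $H(Z)/\lambda$ (entropic risk) | at most $\lambda$ | polynomial |

Mixing CVaR with the mean lowers the exponent but does not remove it. For $\lambda=0.5$ and $a=0.1$, the base $e^K$ is about $1.87$.

The third row is the modified $\chi^2$ ball that [13] approximates. For bounded radii $\lambda_T$, the nested objective has polynomial complexity exactly when $\lambda_T=O(\sqrt{\log T/T})$. This statement concerns the ball as the true objective. It does not concern its use as a vanishing regularizer of a risk-neutral problem.

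The fifth row uses the same divergence as a penalty, and belongs to a larger family. An *optimized certainty equivalent* [2] is

$$\rho(X)=\inf_{v\in\mathbb R}\{v+\mathbb E\,l(X-v)\},$$

where $l$ is convex and nondecreasing, $l(0)=0$ and $l'(0)=1$.

**Corollary 1 (Smooth Risk Aversion)** *Let $\rho$ be an optimized certainty equivalent for which $l'$ is $\lambda$-Lipschitz, and assume (A2) and (A3). Then Proposition 1 applies with $M=1+\lambda$ and $1/\delta=(164/\epsilon)^{2+24\lambda}$. For fixed $p$ and $\lambda$, the sample size is therefore polynomial in $T$, $d$, $\kappa$, $\log(LD)$ and $1/\epsilon$.*

*Proof* Let $l^*$ be the conjugate of $l$ and put $\alpha(Z)=\mathbb E\,l^*(Z)$. Fenchel's inequality gives $\rho(X)\ge\mathbb E[ZX]-\alpha(Z)$ for every density $Z$. For $0\le X\le1$, choose $v\in[0,1]$ with $\mathbb E\,l'(X-v)=1$. Equality then holds at $Z=l'(X-v)\le1+\lambda$. Thus (A1) holds, with $\mathcal Z$ the densities of finite penalty that are bounded by $1+\lambda$.

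Since $l(x)\le x+\lambda x^2/2$, we have $l^*(z)\ge(z-1)^2/(2\lambda)$. By (1.2), $\Gamma_T\le2\lambda$. Theorem 2 now applies with $\gamma\le1+24\lambda$. ∎

### 4.2 Data with Short Memory

We quantify memory through the following condition.

**(A4) Hypercontractivity.** For some $\phi\in(0,1)$, all $t<T$ and all $g\ge0$,

$$\big\|\mathbb E[g(\xi_{t+1})\mid\xi_t]\big\|_{1+1/\phi}\le\|g(\xi_{t+1})\|_{1+\phi}.$$

By Nelson's theorem [10], (A4) holds if each pair $(\xi_t,\xi_{t+1})$ is jointly Gaussian with all canonical correlations at most $\phi$. We call $\tau=(1+\phi)/(1-\phi)$ the *correlation time*. For a stationary first-order autoregression with coefficient $\phi$, it is the sum of all autocorrelations.

**Theorem 6 (The Correlation Time Replaces the Horizon)** *Let $\rho$ be coherent and satisfy (A1).*

*(i) Under (A2)–(A4), Proposition 1 applies with*

$$1/\delta=e\,\tau\,(4T/\epsilon)^4M^{2\tau}.$$

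*(ii) Suppose that $\rho$ is not the expectation, $\epsilon<1/8$, $T\ge\tau+1$ and $\kappa\ge\sqrt\tau$. Even over laws that satisfy (A4), every method needs at least $\frac12\exp(c_\rho\tau-4M)$ trajectories, where $c_\rho>0$ depends only on $\rho$.*

The proof is in Appendix C.2. For CVaR and the $\chi^2$ ball one can take $M^2=e^K$, so the factor $e^{KT}$ becomes $e^{K\tau}$. The hard instance in (ii) is a scalar Gaussian autoregression followed by one threshold event.

## 5 Conclusion

Under (A1)–(A3), a one-stage ratio of entropy to penalty determines whether a nested risk-averse MSLP problem can be solved from polynomially many trajectories. Every fixed coherent measure other than the expectation fails this test, at an exponential rate equal to the largest relative entropy in its envelope. Smooth penalties restore a polynomial guarantee, and so do hypercontractive data with bounded correlation time. The optimal polynomial factors and the exact exponent in Theorem 6 remain open.

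## A Proofs in Section 2

### A.1 Proof of Lemma 1

Put $u=1/\gamma\le1$ and $\eta(z)=z\log z-z+1$. Then $\eta\ge0$, $\eta(1)=\eta'(1)=0$, $\eta''(z)=1/z$ and $\mathbb E\eta(Z)=H(Z)$.

(a) Let $\psi(z)=z^{1+u}-z-u(z-1)$, so that $\mathbb E\psi(Z)=\mathbb E Z^{1+u}-1$. For $0<z\le e^\gamma$,

$$\psi''(z)=u(1+u)z^{u-1}\le6u\,\eta''(z).$$

Both functions vanish with their derivatives at $1$, so $\psi\le6u\eta$ on $[0,e^\gamma]$. For $z>e^\gamma$, we have $\psi(z)\le z^{1+u}\le e^{1-\gamma}z^2$. If $\gamma\ge\Lambda_0$, this range contributes at most $M^2e^{1-\gamma}\le1/T$. If $Z\le M\le e^\gamma$, it contributes nothing.

(b) We have $z\log^2z\le1$ on $[0,1]$ and $z^{3/2}\log^2z\le3z^2$ on $[1,\infty)$. Since $M\ge1$,

$$\mathbb E\big[Z\log^2Z\cdot\max\{1,Z^{1/2}\}\big]\le4M^2. \tag{A.1}$$

Apply $e^x\le1+x+\frac12x^2\max\{1,e^x\}$ with $x=u\log Z$ and $u\le1/2$. Multiplying by $Z$ and taking expectations gives the claim.

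(c) The first bound follows from (A.1). For the second, let $f(z)=z\log^2z$. Then $f(1)=f'(1)=0$, and for $z\le e^{\Lambda_0}$,

$$f''(z)=2(1+\log z)/z\le4\Lambda_0\,\eta''(z).$$

So $f\le4\Lambda_0\eta$ on $[0,e^{\Lambda_0}]$. The function $\log^2z/z$ decreases for $z\ge e^2$, and $\Lambda_0\ge2$. Hence $f(z)\le z^2\Lambda_0^2e^{-\Lambda_0}$ for $z>e^{\Lambda_0}$. This range contributes at most $\Lambda_0^2/T$. ∎

### A.2 Proof of Proposition 1

Put $\theta=\epsilon/(4T)$, $v=(\theta/(2M))^2$ and $\delta'=\beta\delta/(3T)$. Note that $\kappa h=v/3$. Let $\rho_t(\cdot\mid\xi)$ denote $\rho$ under $P_t(\cdot\mid\xi)$. For $t<T$, define the data-dependent sets

$$S_t=\Big\{\xi\in\Xi_t:\ \sup_{x\in\mathbb X_t}\big|\hat\rho_t(\hat Q_{t+1}(x,\cdot)\mid\xi)-\rho_t(\hat Q_{t+1}(x,\cdot)\mid\xi)\big|>\theta\Big\}.$$

*Step 1: one-stage stability.* By (2.1), $|\rho(X)-\rho(Y)|\le M\|X-Y\|_2$ for variables with values in $[0,1]$. Couple two distribution functions $F,\hat F$ on $[0,1]$ through their quantiles. Their risks then differ by at most

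$$M\Big(\int_0^1|\hat F(y)-F(y)|\,dy\Big)^{1/2}. \tag{A.2}$$

*Step 2: well-populated windows.* Choose a $\theta/(4L)$-net of $\mathbb X_t$ with at most $\mathcal N=(1+8LD/\theta)^d$ points. Set

$$m=\Big\lceil\frac9{2v^2}\log\frac{\mathcal N}{\delta'}\Big\rceil.$$

Let $\xi_t$ come from an independent test trajectory. Condition on $\xi_t$, on the points $\xi^i_t$ with $i\in G_t$, and on all later groups. The function $\hat Q_{t+1}$ is then fixed and takes values in $[0,1]$. The successors $\xi^i_{t+1}$ with $i\in I_t(\xi_t)$ are independent, and each has a law within $\kappa h$ of $P_t(\cdot\mid\xi_t)$ in total variation.

Suppose that $I_t(\xi_t)$ has $j\ge m$ elements, and fix a net point $x$. Let $\hat F$ and $F$ be the estimated and true distribution functions of $\hat Q_{t+1}(x,\cdot)$. The integral in (A.2) has mean at most $\kappa h+1/(2\sqrt j)\le2v/3$. Changing one successor changes it by at most $1/j$. By McDiarmid's bounded differences inequality, it exceeds $v$ with probability at most $e^{-2jv^2/9}\le\delta'/\mathcal N$.

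With conditional probability at least $1-\delta'$, the two risks therefore differ by at most $M\sqrt v=\theta/2$ at every net point. Both risks are $L$-Lipschitz in $x$, so in that event $\xi_t\notin S_t$.

*Step 3: sparse windows.* Let $r=2+\log(p/\delta')$, so that $\mathbb P(|\xi_t|>r)\le\delta'$. Partition $[-r,r]^p$ into $k=\lceil2r/h\rceil^p$ cells of diameter at most $h$.

The test point and the $n$ points $\xi^i_t$ with $i\in G_t$ are exchangeable. At most $km$ of these $n+1$ points lie in cells that contain at most $m$ of them. Hence

$$\mathbb P\big(|\xi_t|\le r\text{ and }I_t(\xi_t)\text{ has fewer than }m\text{ elements}\big)\le\frac{km}{n+1}.$$

This is at most $\delta'$ when $N\ge Tkm/\delta'$, which follows from (2.5) for a suitable $C_p$.

By Steps 2 and 3, the expectation of $\sum_{t<T}\mathbb P(\xi_t\in S_t\mid\text{data})$ is at most $3T\delta'=\beta\delta$. With probability at least $1-\beta$, this sum is therefore at most $\delta$. Fix such data.

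*Step 4: stopping at the first bad state.* For a feasible policy $\pi$, put

$$W_t=\sum_{s<t}c_s^\top x_s+\hat Q_t(x_{t-1},\xi_t).$$

By (A3) and monotonicity of $\rho$, we have $0\le W_t\le1$. The value $W_1$ does not depend on $\pi$. The variable $W_T$ is at most the total cost of $\pi$, with equality for $\hat\pi$.

If $\xi_t\notin S_t$, then (2.2) gives $W_t\le\rho_t(W_{t+1})+\theta$. For $\hat\pi$, it also gives $W_t\ge\rho_t(W_{t+1})-\theta$.

Let $\nu$ be the first $t<T$ with $\xi_t\in S_t$, and let $\nu=T$ if there is none. The stopped process $W_{t\wedge\nu}$ satisfies the same inequalities everywhere. Moreover, $W_\nu$ and $W_T$ agree outside $\bigcup_{t<T}\{\xi_t\in S_t\}$. Since $\delta$ is negligible,

$$W_1\le\mathfrak R(W_\nu)+\epsilon/4\le\mathfrak R(W_T)+\epsilon/2\le J(\pi)+\epsilon/2.$$

For $\hat\pi$, the reverse inequalities give $W_1\ge J(\hat\pi)-\epsilon/2$. Taking the infimum over $\pi$ yields $J(\hat\pi)\le J^\star+\epsilon$. ∎

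## B Proofs in Section 3

*Proof of Theorem 5.* Choose $Z\in\mathcal Z$ with $Z\ne1$, and call $U_t$ a *head* if $Z(U_t)>1$. Let $\mathbb Q$ use the density $Z$ at every step, which incurs no penalty. A head has probability $a>0$ under $\mathbb P$ and $b>a$ under $\mathbb Q$. Set

$$k=\Big\lceil\frac{\log(2e\log4T)}{\log(b/a)}\Big\rceil,\qquad w=\lceil b^{-k}\log4T\rceil,\qquad m=\Big\lfloor\frac{T-2}{kw}\Big\rfloor.$$

Then $kw\le(\log T)^{O(1)}$, with an exponent that depends on $\rho$.

Divide the first $mwk$ steps into $m$ blocks, each made of $w$ runs of $k$ steps. A block *passes* if one of its runs consists entirely of heads. Let $s_T=1$ if all blocks pass, and $s_T=0$ otherwise.

Under $\mathbb Q$, a block fails with probability at most $e^{-wb^k}\le1/(4T)$, so $\mathbb Q(s_T=1)\ge3/4$. Under $\mathbb P$, a block passes with probability at most

$$wa^k\le2(a/b)^k\log4T\le1/e,$$

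so $\mathbb P(s_T=1)\le e^{-m}$.

The position within a block or run is determined by $t$. The chain therefore only has to record the first of the following statements that is true:

1. An earlier block has failed.
2. The current block has passed.
3. The current run has shown only heads so far.
4. The current run has shown a tail.

Encode these states as $0,\frac13,\frac23,1$. Then (A2) holds with $\kappa=3$, and Lemma 2 gives $N^\star\ge e^m/2$. ∎

## C Proofs in Section 4

### C.1 Verification of Table 1

The envelope of $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_a$ consists of the densities with values in $[1-\lambda,\,1-\lambda+\lambda/a]$. By convexity of $z\log z$, the entropy is largest when $Z$ takes only the two extreme values. The upper value then has probability $a$. This gives the second row, and $\lambda=1$ gives the first.

For the $\chi^2$ ball, (1.2) gives $K\le\log(1+\lambda^2)$. Equality holds when $Z$ takes the values $0$ and $1+\lambda^2$.

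For the penalty $\alpha(Z)=\mathbb E|Z-1|^q$ and $0\le X\le1$, the maximizing density is

$$Z=1+\operatorname{sign}(X-v)\,\big|(X-v)/q\big|^{1/(q-1)}\in[0,2],$$

where $v\in[0,1]$ is chosen so that $\mathbb E Z=1$. We may thus take $\mathcal Z$ to be the densities bounded by $2$. By (1.2), $H(Z)\le\alpha(Z)^{2/q}$, which gives $\Gamma_T\le T^{1-2/q}$. The density with equally likely values $1\pm T^{-1/q}$ has $\alpha=1/T$ and $H\ge T^{-2/q}/2$. Hence $\Gamma_T\ge T^{1-2/q}/4$.

The $\chi^2$ penalty is the case $l'(x)=(1+\lambda x)_+$ of Corollary 1. For the entropic risk, the maximizer $e^{\lambda X}/\mathbb E e^{\lambda X}$ is at most $e^\lambda$, and $\Gamma_T\le\lambda$ is immediate from (1.1). ∎

### C.2 Proof of Theorem 6

(i) Let $\sum_{t<T}\mathbb P(\xi_t\in S_t)\le\delta$, and put $E=\bigcup_{t<T}\{\xi_t\in S_t\}$. The functional $\mathfrak R$ is monotone and subadditive. To prove that $\delta$ is negligible, it therefore suffices to show $\mathfrak R(\mathbf 1_E)\le\epsilon/4$.

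Define $g_T=0$ and $g_t=\max\{\mathbf 1_{S_t}(\xi_t),\rho_t(g_{t+1})\}$. Each $g_t$ is a function of $\xi_t$, and $g_1=\mathfrak R(\mathbf 1_E)$. With $\theta=\epsilon/(4T)$, put

$$f_t=\big(g_t/\theta-(T-t)\big)_+.$$

On $S_t$, we have $f_t\le1/\theta$. Outside $S_t$, coherence gives $f_t\le(\rho_t(f_{t+1})-1)_+$.

Let $r=1+\phi$, $r'=r/\phi$ and $a_t=\mathbb E f_t^{2r}$. We have $(z-1)_+^{2r}\le z^{2r'}$ for $z\ge0$. We also have $\rho_t(f_{t+1})^2\le M^2\,\mathbb E[f_{t+1}^2\mid\xi_t]$. Applying (A4) to $f_{t+1}^2$ gives

$$a_t\le\delta\theta^{-4}+M^{2r'}a_{t+1}^{1/\phi}.$$

Let $\bar a=M^{-2\tau}/e$. Since $\tau(1-\phi)/\phi=r'$,

$$M^{2r'}\bar a^{1/\phi}=\bar a\,e^{-(1-\phi)/\phi}\le\phi\,\bar a.$$

The choice of $\delta$ gives $\delta\theta^{-4}=\bar a/\tau\le(1-\phi)\bar a$. Starting from $a_T=0$, induction yields $a_1\le\bar a<1$. Since $f_1$ is deterministic, $f_1<1$. Thus $g_1\le T\theta=\epsilon/4$.

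(ii) Choose $Z\in\mathcal Z$ with $Z\ne1$. On $[0,1]$, choose a standard normal variable $\zeta$ and a number $q$ such that $\{\zeta>q\}=\{Z>1\}$ almost surely. Then

$$\mu:=\mathbb E[Z\zeta]=\mathbb E[(Z-1)(\zeta-q)]>0.$$

Define $V_1=0$ and

$$V_{t+1}=\phi V_t+\sqrt{1-\phi^2}\,\zeta(U_t).$$

Let $s_t=V_t$ for $t<T$. Let $s_T$ be the indicator of $\{V_T\ge\ell\}$, where $\ell=\mu\sqrt\tau/2-\sqrt{8M}$.

Under $\mathbb P$, the $V_t$ are centered Gaussian variables with variance at most one and consecutive correlations at most $\phi$. Their kernels are Lipschitz in total variation with constant at most $(1-\phi^2)^{-1/2}\le\sqrt\tau$. Replacing $V_T$ by a function of $V_T$ preserves this Lipschitz bound and (A4). Both laws in Lemma 2 therefore satisfy (A2) and (A4).

Let $\mathbb Q$ use $Z$ at every step. Since $T-1\ge\tau$, we have $\phi^{T-1}\le1/e$, and so

$$\mathbb E_{\mathbb Q}V_T=\mu\sqrt\tau\,(1-\phi^{T-1})\ge\mu\sqrt\tau/2.$$

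The $\mathbb Q$-variance of $V_T$ is at most $\mathbb E[Z\zeta^2]\le\sqrt3M\le2M$. Chebyshev's inequality gives $\mathbb Q(s_T=1)\ge3/4$. On the other hand,

$$\mathbb P(s_T=1)\le e^{-\ell_+^2/2}\le\exp(-\mu^2\tau/16+4M).$$

Lemma 2 gives the claim with $c_\rho=\mu^2/16$. ∎
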